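\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\dfh}{\widehat{df}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slope}{\gamma\frac{\de\dfh_\gamma}{\de\gamma}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{blockdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{Degrees of Freedom along the Group Lasso Path:\\ Sharp Limits to Monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unbiased estimate of the degrees of freedom of the Group Lasso is continuous between transition points, lies between the numbers of active groups and of active variables, and is non-increasing in the penalty under an orthonormal design. We determine how far these properties can be strengthened for designs of full column rank. For $G\ge2$ equally weighted groups of size at least two, the estimate is non-increasing for every response and every design whose Gram matrix has condition number at most $\kappa$ if and only if $\kappa\le(\sqrt G+1)/(\sqrt G-1)$. The same threshold governs the true degrees of freedom, and we extend it to general fixed weights. For equal weights and a common group size $m\ge2$, we bound the largest possible rate of increase between transition points. As $G\to\infty$, the bound has the right order for every $\kappa$ and the right constant for $\kappa\le3$. For standard Gaussian designs, monotonicity for all responses has a phase transition at $n=(\mathbb{E}\chi_m)^2G^2$ observations. Finally, with enough groups, any continuous curve between the two known bounds can be approximated, relative to the number of variables, on an interval with no transition point.
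\end{abstract}

\section{Introduction}

The tuning parameter of a penalized regression is meant to control how complex the fitted model is. Criteria such as AIC and BIC measure complexity by the degrees of freedom, which one expects to fall as the penalty grows. \citet{kr14} proved that they do for nested symmetric linear smoothers, and gave counterexamples for the Lasso and for constrained ridge regression \citep[see also][]{jfh15}. For the Lasso the cause is well understood. The unbiased estimate is the size of the active set \citep{zht07}, so it can rise only when a variable enters the model as the penalty increases. This is ruled out by the positive cone condition \citep{ehjt04}, or by diagonal dominance of the inverse Gram matrix \citep{httw07,duan11}. The Group Lasso \citep{yl06} is harder. Its estimated degrees of freedom depend on the lengths and directions of the coefficient blocks, so they move even while the active set stays fixed.

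Formally, let $y=X\beta+\epsilon$ with $\epsilon\sim\mathrm N(0,\sigma^2I_n)$, and let the $p$ columns of $X$ be split into $G$ groups of sizes $n_g$, with fixed weights $w_g>0$. The Group Lasso and its degrees of freedom are
\begin{equation}\label{eq:gl}
\bh=\arg\min_\beta\ \frac12\|y-X\beta\|^2+\gamma\sum_{g=1}^Gw_g\|\beta_g\|,
\qquad
df_\gamma=\frac1{\sigma^2}\sum_{i=1}^n\mathrm{Cov}\big(y_i,(X\bh)_i\big).
\end{equation}
Let $\Aset=\{g:\bh_g\ne0\}$, $\Sigma_\Aset=X_\Aset^\T X_\Aset$ and $u_g=\bh_g/\|\bh_g\|$. For every $\gamma>0$ the statistic
\begin{equation}\label{eq:df}
\dfh_\gamma=\trace\big[(\Sigma_\Aset+\gamma\Pi_\Aset)^{-1}\Sigma_\Aset\big],
\qquad
\Pi_\Aset=\bdiag\Big(\frac{w_g}{\|\bh_g\|}(I_{n_g}-u_gu_g^\T)\Big)_{g\in\Aset},
\end{equation}
satisfies $\mathbb E\,\dfh_\gamma=df_\gamma$ \citep[Theorems 2 and 3]{vaiter12}. Related formulas appear in \citet{kato09} and \citet{vaiter17}.

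\citet{bcs25} rederived \eqref{eq:df} and studied it as a function of $\gamma$. Their Corollary 4 shows that it is continuous between transition points and lies between the number of active groups and the number of active variables. Their Theorems 4 and 5 give a sufficient condition for it to be non-increasing between transition points, in terms of the definiteness of $\Pi_\Aset+\gamma\,\de\Pi_\Aset/\de\gamma$. That matrix is positive semidefinite for orthonormal designs, but indefinite in general. The failure of a sufficient condition does not tell us whether the estimate actually increases, how much correlation this takes, or how large the increase can be.

We answer these three questions. First, monotonicity holds on the whole path, for every response, up to an explicit condition number, and we construct counterexamples immediately above it. To our knowledge, no such threshold was known. Second, we find the worst rate of increase as a function of the condition number. Third, we locate the sample size at which a Gaussian design starts to guarantee monotonicity. We then show that, when the number of groups is large, continuity and the two bounds of \citet{bcs25} are the only restrictions on the normalized curve between transition points.

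The counterexamples to monotonicity use a familiar mechanism: some groups pull another into the model, as happens when the irrepresentable condition fails \citep{zy06,bach08}. The main work lies in the converse. We show that the rotation of the coefficient blocks, which is what makes the matrix above indefinite, does not lower the threshold.

\subsection{Notation and organization of the paper}

We always assume that $n>p$ and that $X$ has full column rank. We write $\Sigma=X^\T X$ and $\kappa(X)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Every positive definite matrix is a Gram matrix, so we specify designs through $\Sigma$. A design is \emph{groupwise orthonormal} if $X_g^\T X_g=I_{n_g}$ for all $g$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, $e_i$ is a coordinate vector, $\one$ is a vector of ones, and $w_{\min}=\min_gw_g$. Equal weights are taken to be $1$.

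By strong convexity, $\bh$ is unique and jointly continuous in $(X,y,\gamma)$. A \emph{transition point} is a value of $\gamma$ at which $\Aset$ is not locally constant. There are finitely many, because each set $\{\gamma:\bh_g\neq0\}$ is semialgebraic by the Tarski--Seidenberg theorem. Replacing $(X,y,\gamma)$ with $(cX,cy,c^2\gamma)$ changes neither $\bh$ nor $\dfh_\gamma$, and we call this \emph{rescaling}.

Section~\ref{sec:main} states the results, Section~\ref{sec:ill} works out an example, and Section~\ref{sec:con} concludes. Proofs are in the Appendix, and three auxiliary lemmas are proved in the Supplementary Materials.

\section{Main results}\label{sec:main}

\subsection{The derivative of the degrees of freedom}\label{sec:der}

Let $\gamma$ not be a transition point, and let $\Aset\ne\emptyset$. In this subsection $g$ ranges over $\Aset$ and $w=(w_g)_{g\in\Aset}$. Let the columns of $Q_g$ form an orthonormal basis of $u_g^\perp$, and define
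\[
t_g=\frac{\|\bh_g\|}{\gamma w_g},\qquad
\alpha_g=-\frac1{w_g}\frac{\de\|\bh_g\|}{\de\gamma},\qquad
\xi_g=-\gamma\,Q_g^\T\frac{\de u_g}{\de\gamma}\in\R^{n_g-1}.
\]
Thus $\alpha_g$ is the speed at which block $g$ shrinks, and $\xi_g$ describes its rotation. An orthonormal design has $\alpha_g=1$ and $\xi_g=0$. Let $U$, $Q$, $\Xi$ and $T$ be block diagonal, with blocks $u_g$, $Q_g$, $\xi_g$ and $t_gI_{n_g-1}$, respectively. Put
\[
\Omega=\Sigma_\Aset^{-1},\quad B=Q^\T\Omega U,\quad C=Q^\T\Omega Q,\quad R=(T+C)^{-1},\quad z=\Xi w.
\]
Let $N_g$ be the trace of the $g$-th diagonal block of $RCR$. If $n_g=1$, then $N_g=\|\xi_g\|=0$.

\begin{lemma}\label{lem:der}
We have $\dfh_\gamma=|\Aset|+\trace(RT)$, and
\begin{gather}
\Omega(Uw-Qz)=U\diag(\alpha)w+QTz,\label{eq:motion}\\
\slope=-\sum_g(t_g+\alpha_g)N_g-2\trace\big(TRB\Xi^\T R\big).\label{eq:slope}
\end{gather}
\end{lemma}

\noindent The last term of \eqref{eq:slope} is due to rotation. The next lemma bounds it, and shows that the condition number limits shrinkage and rotation jointly.

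\begin{lemma}\label{lem:ineq}
Suppose that the eigenvalues of $\Omega$ lie in $[1-\theta,1+\theta]$, with $0\le\theta<1$. Let $\tau^2=\theta^2/(1-\theta^2)$ and $k_g=(1+t_g)^2-\theta^2$. Then $0\le N_g\le(n_g-1)/(1-\theta)$, and
\begin{gather}
\sum_gw_g^2\big[(\alpha_g-1)^2+k_g\|\xi_g\|^2\big]\le\theta^2\sum_gw_g^2,\label{eq:budget}\\
\slope\le\sum_gN_g\Big[-\alpha_g+\tau^2\Big(t_g+\frac{\theta^2}2\Big)\|\xi_g\|^2\Big],\label{eq:quad}\\
\slope\le-\sum_g\alpha_gN_g+\frac\theta2\sqrt{\frac{1+\theta}{1-\theta}}\ \sum_g\|\xi_g\|.\label{eq:lin}
\end{gather}
\end{lemma}

\noindent If $\kappa(X)\le\kappa$, we can rescale so that the eigenvalues of $\Sigma^{-1}$ lie in $[1-\theta,1+\theta]$ with $\theta=(\kappa-1)/(\kappa+1)$. By interlacing, Lemma~\ref{lem:ineq} then applies to every active set.

\subsection{The threshold for monotonicity}

\begin{theorem}\label{th:threshold}
Fix $G\ge2$, the group sizes and the weights $w\in(0,\infty)^G$, and let
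\[
\kappa^\star=\frac{\|w\|+w_{\min}}{\|w\|-w_{\min}}.
\]
\begin{enumerate}
\item[(a)] If $\kappa(X)\le\kappa^\star$, then $\dfh_\gamma$ is non-increasing on $(0,\infty)$ for every $y$. Hence $df_\gamma$ is non-increasing for every $\beta$ and $\sigma$.
\item[(b)] Suppose that some group of weight $w_{\min}$ has at least two variables. For every $\kappa>\kappa^\star$ there are a design with $\kappa(X)\le\kappa$ and a response for which $\dfh_\gamma$ is strictly increasing on an interval with no transition point. For this design and some $\beta$ and $\sigma$, we have $df_{\gamma_1}<df_{\gamma_2}$ for some $\gamma_1<\gamma_2$.
\item[(c)] For $G\ge4$ equally weighted groups of common size $m\ge2$, the design in (b) can be chosen groupwise orthonormal.
\end{enumerate}
\end{theorem}

\noindent For equal weights, $\kappa^\star=(\sqrt G+1)/(\sqrt G-1)$. The condition in (a) can be checked before the response is observed, and its conclusion also covers the jumps at transition points. Part (c) shows that, for $G\ge4$, restricting attention to orthonormalized groups leaves the threshold unchanged.

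We next ask how fast the estimate can grow.

\begin{theorem}\label{th:rate}
Consider $G\ge2$ equally weighted groups of size $m\ge2$, so that $p=mG$, and let $\kappa>1$. Let $V$ be the supremum of $\gamma\,\de\dfh_\gamma/\de\gamma$ over designs with $\kappa(X)\le\kappa$, responses, and values of $\gamma$ that are not transition points. With $c_\kappa=(\kappa-1)^2/\{8(\kappa+1)\}$,
\[
c_\kappa(p-G)-\tfrac12(m-1)(\kappa+1)\ \le\ V\ \le\ c_\kappa(p+G).
\]
If $\kappa\le3$, then $V\le c_\kappa(p-G)$, with equality whenever $G(\kappa-1)^2/\{4(\kappa+1)^2\}$ is an integer.
\end{theorem}

\noindent As $G\to\infty$, the two bounds differ by a factor of at most $(m+1)/(m-1)$ for every $\kappa$, and they agree for $\kappa\le3$. At any fixed $\kappa>1$, the worst rate of increase is therefore proportional to the number of variables.

\subsection{Gaussian designs}

Failures of monotonicity are not confined to specially built designs. Let $\mu_m=\mathbb E\chi_m$ be the mean length of a standard normal vector in $\R^m$.

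\begin{theorem}\label{th:gauss}
Fix $m\ge2$ and $\delta\in(0,1)$. Let $X$ have independent standard normal entries, $G$ equally weighted groups of size $m$, and $n>mG$ rows. The following statements hold with probability tending to one as $G\to\infty$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\delta)\mu_m^2G^2$, then $\dfh_\gamma$ is non-increasing on $(0,\infty)$ for every $y$, and so is $df_\gamma$ for every $\beta$ and $\sigma$.
\item[(b)] If $n\le(1-\delta)\mu_m^2G^2$, then for some $y$ the estimate $\dfh_\gamma$ is strictly increasing on an interval with no transition point, and for some $\beta$ and $\sigma$ the function $df_\gamma$ fails to be non-increasing.
\end{enumerate}
\end{theorem}

\noindent Here $df_\gamma$ is computed conditionally on $X$, and the choices in (b) depend on $X$.

\subsection{The attainable curves}

Suppose that all groups are active on an interval. Corollary 4 of \citet{bcs25} then says that $(\dfh_\gamma-G)/(p-G)$ is a continuous function with values in $[0,1]$. Every such function is a uniform limit of these curves.

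\begin{theorem}\label{th:curves}
Fix $m\ge2$, $\delta>0$ and an interval $\Gamma=[\gamma_-,\gamma_+]\subset(0,\infty)$. Consider equally weighted groups of size $m$.
\begin{enumerate}
\item[(a)] Let $f:\Gamma\to[0,1]$ be continuous. For every sufficiently large $G$, there are a groupwise orthonormal design with $G$ groups and a response $y=Xb$ such that all groups are active throughout $\Gamma$ and
\[
\max_{\gamma\in\Gamma}\big|\dfh_\gamma-G-(p-G)f(\gamma)\big|<\delta p.
\]
\item[(b)] Let $F:\Gamma\to[0,\infty)$ be continuous and let $\kappa>1$. For some $G$, there are a groupwise orthonormal design with $\kappa(X)\le\kappa$ and a response $y=Xb$ such that all groups are active throughout $\Gamma$ and
\[
\max_{\gamma\in\Gamma}\big|\dfh_\gamma-p+F(\gamma)\big|<\delta.
\]
\end{enumerate}
In both cases the same bound holds for $df_\gamma$ when $\beta=b$ and $\sigma$ is small enough.
\end{theorem}

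\noindent By (a), the degrees of freedom can cross almost the whole range from $G$ to $p$ as many times as we wish, with no change in the selected model. By (b), every continuous shape can be approximated, up to an additive constant, with designs arbitrarily close to orthonormal. This is consistent with Theorem~\ref{th:threshold}, because $\kappa^\star\to1$ as $G\to\infty$.

\section{Illustration}\label{sec:ill}

The following example can be checked by hand. Take two equally weighted groups of two variables, and $y=Xb$ with
\[
\Sigma=\begin{pmatrix}5&0&2&0\\0&1&0&0\\2&0&1&0\\0&0&0&1\end{pmatrix},\qquad b=(-1,0,300,0)^\T.
\]
For $1<\gamma<100$, the first order conditions give $\bh=(\gamma-1,\,0,\,300-3\gamma,\,0)^\T$. Here $C=I_2$, so Lemma~\ref{lem:der} yields
\[
\dfh_\gamma=2+\frac{\gamma-1}{2\gamma-1}+\frac{300-3\gamma}{300-2\gamma}.
\]
On $(1,5\sqrt3)$ this rises from about $3.00$ to about $3.44$. As the large second group shrinks, the first grows to compensate, and it gains more degrees of freedom than the second loses.

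This design has $\kappa(X)\approx34$. By Theorem~\ref{th:threshold}, with two equally weighted groups an increase is possible under any bound on $\kappa(X)$ above $3+2\sqrt2\approx5.83$, and impossible at that value. For $G=4$, $9$ and $100$ the thresholds are $3$, $2$ and $11/9$.

\section{Conclusions}\label{sec:con}

The monotonicity known for orthonormal designs extends up to the condition number $\kappa^\star$ and, for groups of size at least two, no further. With many groups, no restriction on the shape of the curve survives uniform approximation, apart from continuity and the bounds of \citet{bcs25}. In particular, a target value for the degrees of freedom need not identify $\gamma$, even within a fixed active set.

Some questions remain. We have not found the exact constant in Theorem~\ref{th:rate} for $\kappa>3$, nor the threshold among groupwise orthonormal designs for $G=2,3$. Our counterexamples for the true degrees of freedom use small noise, and we do not quantify how much of the effect remains at a fixed signal-to-noise ratio. All the results concern fixed weights. With adaptive weights, the estimate can increase between transition points even for orthonormal designs \citep[Corollary 3]{bcs25}.

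\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
Since $\gamma\Pi_\Aset=QT^{-1}Q^\T$, we have $\dfh_\gamma=\trace[(I+\Omega QT^{-1}Q^\T)^{-1}]$. The eigenvalues of $\Omega QT^{-1}Q^\T$ are those of $T^{-1}C$ together with $|\Aset|$ zeros. Hence
\[
\dfh_\gamma=|\Aset|+\trace[(I+T^{-1}C)^{-1}]=|\Aset|+\trace(RT).
\]

The first order conditions are $\Sigma_\Aset\bh_\Aset+\gamma Uw=X_\Aset^\T y$. Their Jacobian $\Sigma_\Aset+\gamma\Pi_\Aset$ is positive definite, so $\bh$ is smooth in $\gamma$ between transition points. Since $\bh_\Aset=\gamma U\diag(t)w$, they can be written as
\[
\gamma^{-1}\Omega X_\Aset^\T y=\Omega Uw+U\diag(t)w.
\]
Let a dot denote $-\gamma\,\de/\de\gamma$, so that $\dot U=Q\Xi$ and $\dot t_g=t_g+\alpha_g$. This operator leaves the left side unchanged. Therefore
\[
\Omega Uw+U\diag(t)w=\Omega Qz+QTz+U\diag(t+\alpha)w,
\]
which is \eqref{eq:motion}.

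Extend $Q_g$ to nearby $\gamma$ by solving $\dot Q_g=-u_g\dot u_g^\T Q_g$. This equation preserves $u_g^\T Q_g=0$ and $Q_g^\T Q_g=I$. Then $\dot Q=-U\Xi^\T$ and $\dot C=-\Xi B^\T-B\Xi^\T$. Using $I-RT=RC$, we get
\[
-\slope=\trace(\dot TRCR)-\trace(TR\dot CR)=\sum_g(t_g+\alpha_g)N_g+2\trace(TRB\Xi^\T R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
The eigenvalues of $C$ lie in $[1-\theta,1+\theta]$, and $0\preceq RCR\preceq R\preceq C^{-1}$. This bounds $N_g$.

The matrix $[U\ Q]$ is orthogonal. For $v=Uw-Qz$, equation \eqref{eq:motion} gives
\[
(\Omega-I)v=U\diag(\alpha-\one)w+Q(T+I)z.
\]
Since $\|v\|^2=\sum_gw_g^2(1+\|\xi_g\|^2)$, the inequality $\|(\Omega-I)v\|^2\le\theta^2\|v\|^2$ is \eqref{eq:budget}.

We need two further estimates, of Kantorovich and Wielandt type \citep[see][Section 7.4]{hj13}. For $x\ne0$ let $c=x^\T Cx/\|x\|^2$. From $(\Omega-I)Qx=UB^\T x+Q(C-I)x$ and $\|(C-I)x\|\ge|c-1|\,\|x\|$ we obtain
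\[
\|B^\T x\|^2\le\{\theta^2-(c-1)^2\}\|x\|^2.
\]
Put $\nu=2-2\sqrt{1-\theta^2}$. Completing squares gives
\[
\theta^2-(c-1)^2=\tau^2c^2-\frac{(c-1+\theta^2)^2}{1-\theta^2}=\nu c-\big(c-\sqrt{1-\theta^2}\big)^2.
\]
Consequently,
\begin{equation}\label{eq:kant}
\frac{\|B^\T x\|^2}{x^\T Cx}\le\min\Big\{\tau^2\,\frac{x^\T Cx}{\|x\|^2},\ \nu\Big\}.
\end{equation}
Note that $\nu=2\theta^2/(1+\sqrt{1-\theta^2})\le2\theta^2/(2-\theta)\le\theta^2(1+\theta)\le2\theta^2$.

For the second estimate, let $g(i)$ be the block containing the index $i$. Write $x_i=Re_i=x_i'+x_i''$, where $x_i'$ is supported on block $g(i)$ and $x_i''$ on the other blocks. We claim that
\begin{equation}\label{eq:leak}
x_i''^{\T}Tx_i''\le\frac{\tau^2}4\,x_i^\T Cx_i.
\end{equation}
Let $a^2=x_i'^{\T}Cx_i'$ and $b^2=x_i''^{\T}Cx_i''$, with $a,b\ge0$. If $ab>0$, the vectors $x_i'/a\pm x_i''/b$ have the same Euclidean length, so their $C$-quadratic forms have ratio at most $(1+\theta)/(1-\theta)$. This gives $|x_i'^{\T}Cx_i''|\le\theta ab$, which is trivial if $ab=0$. Since $x_i''^{\T}(T+C)x_i=x_i''^{\T}e_i=0$,
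\[
x_i''^{\T}Tx_i''=-x_i''^{\T}Cx_i\le\theta ab-b^2\le\theta^2a^2/4.
\]
On the other hand, $x_i^\T Cx_i\ge a^2-2\theta ab+b^2\ge(1-\theta^2)a^2$. This proves \eqref{eq:leak}.

We now prove \eqref{eq:quad}. We have $N_g=\sum_{i:g(i)=g}x_i^\T Cx_i$. Expanding the trace in \eqref{eq:slope} and using the arithmetic--geometric mean inequality,
\begin{align*}
\slope+\sum_g\alpha_gN_g
&=-\sum_it_{g(i)}\big[x_i^\T Cx_i+2(B^\T x_i)^\T(\Xi^\T x_i)\big]\\
&\le\sum_it_{g(i)}\frac{\|B^\T x_i\|^2}{x_i^\T Cx_i}\,\|\Xi^\T x_i\|^2.
\end{align*}
Moreover,
\[
\|\Xi^\T x_i\|^2\le\|\xi_{g(i)}\|^2\|x_i\|^2+\sum_{j:g(j)\ne g(i)}\|\xi_{g(j)}\|^2R_{ij}^2.
\]
By the first bound in \eqref{eq:kant}, the first term contributes at most $\tau^2\sum_gt_g\|\xi_g\|^2N_g$. By the second bound, the symmetry of $R$ and \eqref{eq:leak}, the other terms contribute at most
\[
\nu\sum_j\|\xi_{g(j)}\|^2\sum_{i:g(i)\ne g(j)}t_{g(i)}R_{ij}^2
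=\nu\sum_j\|\xi_{g(j)}\|^2\,x_j''^{\T}Tx_j''
\le\frac{\nu\tau^2}4\sum_g\|\xi_g\|^2N_g.
\]
As $\nu\le2\theta^2$, inequality \eqref{eq:quad} follows.

Finally, $Z=C^{1/2}RC^{1/2}$ has eigenvalues in $[0,1]$, and
\[
RTR=R-RCR=C^{-1/2}(Z-Z^2)C^{-1/2}.
\]
By \eqref{eq:kant}, $\|C^{-1/2}B\|^2\le\nu\le\theta^2(1+\theta)$. Hence $\|RTRB\|\le\frac\theta4\sqrt{(1+\theta)/(1-\theta)}$. The columns of $\Xi$ have lengths $\|\xi_g\|$, so $|\trace(\Xi^\T RTRB)|\le\|RTRB\|\sum_g\|\xi_g\|$. Dropping the terms $-t_gN_g$ in \eqref{eq:slope} gives \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(a) After rescaling, Lemma~\ref{lem:ineq} applies with $\theta=w_{\min}/\|w\|$. Since $G\ge2$, we have $\theta^2\le1/2$ and $\tau\le1$. The right side of \eqref{eq:budget} is at most $w_{\min}^2$. Every active group therefore satisfies $(\alpha_g-1)^2+k_g\|\xi_g\|^2\le1$, that is, $2\alpha_g\ge\alpha_g^2+k_g\|\xi_g\|^2$. Thus
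\[
\alpha_g\ge\frac{k_g}2\|\xi_g\|^2\ge\Big(t_g+\frac{1-\theta^2}2\Big)\|\xi_g\|^2\ge\tau^2\Big(t_g+\frac{\theta^2}2\Big)\|\xi_g\|^2\ge0.
\]
By \eqref{eq:quad}, the derivative of $\dfh_\gamma$ is non-positive away from transition points. Lemma~\ref{lem:global} extends monotonicity to $(0,\infty)$. Taking expectations gives the claim for $df_\gamma$.

(b) Let $\theta=(\kappa-1)/(\kappa+1)$. Fix unit vectors $u_g$ for all $G$ groups, with the associated $U$ and $Q$. For a unit vector $v\in\R^G$, let $H$ be a symmetric orthogonal matrix with $Hw=\|w\|v$ (a Householder reflection or the identity). Define the design by
\begin{equation}\label{eq:extremal}
\Sigma^{-1}=U(I_G-\theta H)U^\T+(1-\theta)QQ^\T.
\end{equation}
Its eigenvalues lie in $\{1-\theta,1+\theta\}$, so $\kappa(X)\le\kappa$. When all groups are active with directions $u_g$, we have $B=0$ and $C=(1-\theta)I$. Then \eqref{eq:motion} gives $z=0$ and
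\begin{equation}\label{eq:alpha}
\alpha_g=1-\theta\|w\|v_g/w_g,
\end{equation}
whatever the $t_g$ are. Let $g$ have $w_g=w_{\min}$ and $n_g\ge2$, and take $v=e_g$. The inequality $\kappa>\kappa^\star$ means that $\theta\|w\|>w_{\min}$, so $\alpha_g<0$. Lemma~\ref{lem:real} with $\Sset=\{g\}$ gives both claims.

(c) For $\eta\ge0$, let $M$ be the symmetric $G\times G$ matrix with diagonal entries $G+1$, with $M_{1h}=1+\eta$ for $h\ge2$, and with all other entries equal to $-2/(G-2)$. At $\eta=0$, the span of $e_1$ and $\one$ is invariant, and in an orthonormal basis $M$ acts on it as
\[
\begin{pmatrix}G+1&\sqrt{G-1}\\ \sqrt{G-1}&G-1\end{pmatrix},
\]
with eigenvalues $G\pm\sqrt G$. The other eigenvalues equal $G+G/(G-2)$, which is at most $G+\sqrt G$ for $G\ge4$. So $M$ has condition number $\kappa^\star$ at $\eta=0$. For small $\eta>0$, the design $\Sigma=(G+1)^{-1}M\otimes I_m$ is groupwise orthonormal and has $\kappa(X)\le\kappa$.

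Take all groups active with $u_g=e_1$. Then $B=0$ and $\alpha=(G+1)M^{-1}\one$. The lower right block of $M$ of order $G-1$ has row sums $G-1$. By block inversion, $(M^{-1}\one)_1=\{1-(1+\eta)\}(M^{-1})_{11}<0$. Apply Lemma~\ref{lem:real} with $\Sset=\{1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $\theta=(\kappa-1)/(\kappa+1)$, so that $c_\kappa=\theta^2/\{4(1-\theta)\}$, and rescale. By \eqref{eq:budget}, $\sum_g(\alpha_g-1)^2\le\theta^2G$ and $\sum_g\|\xi_g\|^2\le\tau^2G$. The latter gives $\sum_g\|\xi_g\|\le\tau G$. Since $-\alpha_g\le(\alpha_g-1)^2/4$, inequality \eqref{eq:lin} yields
\[
\slope\le\frac{(m-1)\theta^2G}{4(1-\theta)}+\frac{\theta^2G}{2(1-\theta)}=c_\kappa(p+G).
\]
If $\kappa\le3$, then $\theta\le1/2$, and
\[
\tau^2\Big(t_g+\frac{\theta^2}2\Big)\le\frac{t_g}3+\frac1{24}\le\frac{t_g}2+\frac3{16}\le\frac{k_g}4.
\]
Hence \eqref{eq:quad} and \eqref{eq:budget} give
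\[
\slope\le\frac{m-1}{4(1-\theta)}\sum_g\big[(\alpha_g-1)^2+k_g\|\xi_g\|^2\big]\le c_\kappa(p-G).
\]

For the lower bound, let $\Sset$ consist of $s=\lceil\theta^2G/4\rceil$ groups. Use the design \eqref{eq:extremal}, with $v_g=s^{-1/2}$ on $\Sset$ and $v_g=0$ elsewhere. By \eqref{eq:alpha} and Lemma~\ref{lem:real},
\[
V\ge\frac{m-1}{1-\theta}\big(\theta\sqrt{Gs}-s\big)
=\frac{m-1}{1-\theta}\Big[\frac{\theta^2G}4-\Big(\sqrt s-\frac{\theta\sqrt G}2\Big)^2\Big].
\]
The last square is at most $1$, and it vanishes if $\theta^2G/4$ is an integer. It remains to note that $1/(1-\theta)=(\kappa+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
We work with the first $K$ groups, where $K=G$ in (a) and $K=\lfloor\sqrt n/(\mu_m\sqrt{1-\delta})\rfloor\le G$ in (b). In both cases $K\to\infty$ and $K^2=O(n)$. Rescale the design by $n^{-1/2}$, and write the rescaled Gram matrix of these groups as $I+E$.

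The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{ds01}. Hence $\|E\|=O(K^{-1/2})$ with probability tending to one. On this event, $\Omega=I-E_\Aset+O(1/K)$ in operator norm for every $\Aset\subseteq\{1,\dots,K\}$, and Lemma~\ref{lem:ineq} applies with $\theta=O(K^{-1/2})$. By \eqref{eq:budget}, $\sum_gk_g\|\xi_g\|^2=O(1)$, so $\|z\|=O(1)$. Multiplying \eqref{eq:motion} by $U^\T$ gives $\alpha=\one+U^\T(\Omega-I)(U\one-Qz)$. Therefore
\begin{equation}\label{eq:alphaG}
\alpha_g=1-\sum_{h\in\Aset,\,h\ne g}u_h^\T E_{hg}u_g+O(K^{-1/2}),
\end{equation}
uniformly in $\Aset$, $g$, the directions $u_h$ and the numbers $t_h$.

Define the seminorm $\ell_g(u)=\sum_{h\le K,\,h\ne g}\|E_{hg}u\|$. For a fixed unit vector $u$, conditionally on $X_g$, it equals $\|X_gu\|/n$ times a sum of $K-1$ independent $\chi_m$ variables. This sum is a $\sqrt K$-Lipschitz function of standard normal variables. By Gaussian concentration, it lies within $K^{3/4}$ of $(K-1)\mu_m$ with probability at least $1-2e^{-\sqrt K/2}$. Also, $\|X_gu\|^2=n\{1+O(\|E\|)\}$. By a union bound, with probability tending to one,
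\begin{equation}\label{eq:ell}
\ell_g(u)=\{1+o(1)\}\,\mu_mK/\sqrt n
\end{equation}
for all $g\le K$ and all $u$ in any fixed finite set of unit vectors.

(a) The maximum of a seminorm on the unit sphere is at most $(1-\eta)^{-1}$ times its maximum on an $\eta$-net. Choose $\eta>0$ with $(1-\eta)\sqrt{1+\delta}>1$. By \eqref{eq:alphaG} and \eqref{eq:ell}, all the $\alpha_g$ are eventually bounded below by a positive constant, for every $y$ and $\gamma$. On the other hand,
\[
\tau^2(t_g+\theta^2/2)\|\xi_g\|^2\le\tau^2k_g\|\xi_g\|^2/2=O(1/K).
\]
The claim follows from \eqref{eq:quad} and Lemma~\ref{lem:global}.

(b) Take $\Aset=\{1,\dots,K\}$, $u_1=e_1$ and $u_h=E_{h1}e_1/\|E_{h1}e_1\|$ for $h\ge2$. By \eqref{eq:alphaG} and \eqref{eq:ell}, $\alpha_1\to1-(1-\delta)^{-1/2}<0$, uniformly in the $t_h$. Apply Lemma~\ref{lem:real} with $\Sset=\{1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curves}]
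It is convenient to let the least squares estimate move with $\gamma$. For a positive definite $\Sigma$ and a continuous curve $b(\cdot)$ on $\Gamma$, called the center, consider the problem
\[
\Prob(\Sigma,b):\qquad\min_\beta\ \tfrac12\{\beta-b(\gamma)\}^\T\Sigma\{\beta-b(\gamma)\}+\gamma\sum_g\|\beta_g\|.
\]
Call it \emph{regular} if all blocks of its solution are nonzero throughout $\Gamma$. In that case define its \emph{deficit} by $\Delta(\gamma)=\trace[(\Sigma+\gamma\Pi)^{-1}\gamma\Pi]$, with $\Pi$ as in \eqref{eq:df}. We use three facts.
\begin{itemize}
\item For constant $b$, the problem is \eqref{eq:gl} with $y=Xb$, and $\Delta=p-\dfh_\gamma$.
\item By continuity of the solution, regularity is an open condition on $(\Sigma,b)$, and $\Delta$ depends continuously on $(\Sigma,b)$, in the uniform norm.
\item For $\Sigma=I$, the solution is block soft thresholding. The problem is regular if $\|b_g(\gamma)\|>\gamma$ for all $g$ and $\gamma$, and then
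\begin{equation}\label{eq:soft}
\Delta(\gamma)=(m-1)\sum_g\frac{\gamma}{\|b_g(\gamma)\|}.
\end{equation}
\end{itemize}
In each part we first obtain the desired deficit with a moving center. We then use Lemma~\ref{lem:aux} to produce that motion with additional groups.

\medskip\noindent\emph{Part (a), step 1: a curve of prescribed length.} Clip $f$ slightly away from $0$ and $1$ to obtain a continuous $\phi>1$ with $|1/\phi-(1-f)|<\delta/4$. We approximate $\phi$ by a sum of smoothed steps, as in approximation by sigmoids \citep{cyb89}. Take an equispaced grid $\gamma_-=s_0<\dots<s_{J+1}=\gamma_+$. Put $c_j=\{\phi(s_j)-\phi(s_{j-1})\}/2$ for $1\le j\le J$, and $c_0=\phi(s_0)+\sum_{j\ge1}c_j$. For $\eta>0$ define
\[
v_j(\gamma)=(\gamma-s_j)e_1+\eta e_2,\qquad
h(\gamma)=c_0e_1+\sum_{j=1}^Jc_j\frac{v_j(\gamma)}{\|v_j(\gamma)\|}\in\R^m.
\]
We have $c_0+\sum_{1\le j\le l}c_j-\sum_{j>l}c_j=\phi(s_l)$. As $\eta\to0$, the vector $v_j/\|v_j\|$ tends to $\mathrm{sign}(\gamma-s_j)e_1$, uniformly over $\gamma$ at least half a grid step from $s_j$. For each $\gamma$ this excludes at most one $j$, whose error is at most $2|c_j|$. So $h$ is uniformly close to $\phi e_1$ when the grid is fine and $\eta$ is small. Fix $J$ and $\eta$ such that, on $\Gamma$,
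\[
\|h\|>1,\qquad\big|1/\|h\|-(1-f)\big|<\delta/2.
\]

\noindent\emph{Step 2: an affine center.} Let $N=G-J-2\ge1$ and $c=(c_1,\dots,c_J)^\T$. Consider $N+J$ groups with Gram matrix $S\otimes I_m$, where
\[
S^{-1}=\begin{pmatrix}I_N&-\one c^\T\\-c\one^\T&(1+N\|c\|^2)I_J\end{pmatrix}\succ0.
\]
Give each of the first $N$ groups the center $\gamma c_0e_1$, and group $N+j$ the center $Lv_j(\gamma)$. As $L\to\infty$, the limit problem in Lemma~\ref{lem:aux} has the identity Gram matrix and $N$ groups, each with center $\gamma h(\gamma)$. It is regular, with deficit $N(m-1)/\|h\|$ by \eqref{eq:soft}. Fix $L$ so large that our problem is regular and its deficit is within $1/2$ of this limit.

The center has the form $b^0+\gamma\,d\otimes e_1$, with $d\in\R^{N+J}$. Dividing $S$ by a positive constant and multiplying the center by the same constant preserves regularity and the deficit. We may thus assume that $S_{gg}<1$ for all $g$.

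\medskip\noindent\emph{Step 3: a constant center and orthonormal groups.} Let $a=Sd$. Choose vectors $\widetilde x_g$ with Gram matrix $S$, and two orthonormal vectors $r_1,r_2$ orthogonal to all of them. For small $\zeta>0$ set
\[
x_g=\widetilde x_g+\zeta a_gr_1+(1-S_{gg}-\zeta^2a_g^2)^{1/2}r_2,\qquad
x_\pm=\pm\zeta r_1+(1-\zeta^2)^{1/2}r_2.
\]
These are $G$ linearly independent unit vectors. Let $M$ be their Gram matrix, partitioned so that $x_\pm$ form the second block. The design $\Sigma=M\otimes I_m$ is groupwise orthonormal.

Projecting out $x_\pm$ leaves the $\widetilde x_g$, so $(M^{-1})_{11}=S^{-1}$. The vector in the span of $x_\pm$ whose inner products with them are $\pm1$ is $r_1/\zeta$. Hence $M_{12}M_{22}^{-1}(1,-1)^\T=a$, and
\[
-(M^{-1})_{12}(1,-1)^\T=S^{-1}a=d.
\]
Take the constant center $b=(b^0,L'e_1,-L'e_1)$. As $L'\to\infty$, the limit problem in Lemma~\ref{lem:aux} is that of step 2. For large $L'$ we therefore have a regular problem with
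\[
\big|\Delta-(m-1)G(1-f)\big|\le1+(m-1)(J+2)+(m-1)N\delta/2.
\]
Since $J$ does not depend on $G$, the right side is less than $\delta p$ for all large $G$. This proves (a), because $p-(m-1)G(1-f)=G+(p-G)f$.

\medskip\noindent\emph{Part (b).} After adding a small constant and reducing $\delta$, we may assume that $F>0$. Extend $F(\gamma)/\{(m-1)\gamma\}$ to a non-negative continuous function $\psi$ on $\R$ with compact support. Consider the kernel $(x^2+\eta^2)^{-1/2}/\{2\log(1/\eta)\}$. For each $r>0$, as $\eta\to0$, its integral over $[-r,r]$ tends to $1$ and its supremum outside $[-r,r]$ tends to $0$. Its convolution with $\psi$ therefore converges uniformly to $\psi$.

Fix a small $\eta$, replace the convolution by a fine Riemann sum, and discard zero terms. This gives points $s_j$ and numbers $0<c_j<\eta/\gamma_+$, for $1\le j\le J$, such that
\[
\max_{\gamma\in\Gamma}\bigg|(m-1)\sum_{j=1}^J\frac{\gamma c_j}{\sqrt{(\gamma-s_j)^2+\eta^2}}-F(\gamma)\bigg|<\delta.
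\]
Let $b^0+\gamma d\in\R^{Jm}$ be the affine curve with blocks $\{(\gamma-s_j)e_1+\eta e_2\}/c_j$. These blocks have length greater than $\gamma_+$. By \eqref{eq:soft}, $\Prob(I,b^0+\gamma d)$ is regular and $\max_\Gamma|\Delta-F|<\delta$.

Now add $K$ groups. Let $\bar e=\one\otimes e_1\in\R^{Km}$, and put
\[
D=\frac{d\,\bar e^\T}K,\qquad\Sigma=\begin{pmatrix}I&D\\D^\T&I\end{pmatrix},\qquad b=(b^0,L\bar e).
\]
Since $\|D\|=\|d\|/\sqrt K$, for large $K$ this is a groupwise orthonormal design with $\kappa(X)\le\kappa$. Also, $D\bar e=d$. As $L\to\infty$, the limit problem in Lemma~\ref{lem:aux} is
\[
\Prob\big(S_K,\ b^0+\gamma S_K^{-1}d\big),\qquad S_K=I-dd^\T/K,
\]
and this tends to $\Prob(I,b^0+\gamma d)$ as $K\to\infty$. Choosing first $K$ and then $L$ large proves (b).

\medskip In both parts, $\dfh$ is jointly continuous in $(y,\gamma)$ on a neighborhood of the compact set $\{Xb\}\times\Gamma$, and it always lies in $[0,p]$. By bounded convergence, when $\beta=b$ and $\sigma\to0$, the function $df_\gamma$ tends to $\dfh_\gamma(Xb)$ uniformly on $\Gamma$.
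\end{proof}

\section*{Supplementary Materials: Technical Results}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\begin{lemma}\label{lem:global}
Fix $X$ and $y$. Suppose that, away from transition points, $\de\dfh_\gamma/\de\gamma\le0$ and $\alpha_g\ge0$ for all active $g$. Then $\dfh_\gamma$ is non-increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
There are finitely many transition points, so it suffices to exclude an upward jump at each of them. Let $\gamma_0$ be one, with active set $\Aset_0$. By continuity, $\Aset_0\subseteq\Aset$ for $\gamma$ near $\gamma_0$.

Each $\|\bh_g\|$ is continuous and is non-increasing between transition points, hence non-increasing everywhere. Thus $\Aset=\Aset_0$ just to the right of $\gamma_0$, and $\dfh_\gamma$ is right continuous there.

For the left side, note that for every $x\in\R^n$,
\[
x^\T X_\Aset(\Sigma_\Aset+\gamma\Pi_\Aset)^{-1}X_\Aset^\T x=\max_v\big\{2x^\T X_\Aset v-v^\T(\Sigma_\Aset+\gamma\Pi_\Aset)v\big\}.
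\]
Restrict $v$ to be supported on $\Aset_0$, and sum over an orthonormal basis of vectors $x$. This gives
\[
\dfh_\gamma\ge\trace\big[\{\Sigma_{\Aset_0}+\gamma\Pi_{\Aset_0}(\gamma)\}^{-1}\Sigma_{\Aset_0}\big].
\]
The right side tends to $\dfh_{\gamma_0}$ as $\gamma\uparrow\gamma_0$.
\end{proof}

\begin{lemma}\label{lem:real}
Fix a design, nonempty sets of groups $\Sset\subseteq\Aset$, and unit vectors $u_g$ for $g\in\Aset$. Suppose that $n_g\ge2$ on $\Sset$. For each $L>0$ there is a response $y_L$ in the column space of $X$ with the following properties. The value $\gamma=1$ is not a transition point. At this value the active set is $\Aset$, the directions are $u_g$, and $t_g=1/L$ on $\Sset$ and $t_g=L$ on $\Aset\setminus\Sset$. As $L\to\infty$,
\[
\frac{\de\dfh_\gamma}{\de\gamma}\bigg|_{\gamma=1}=-\sum_{g\in\Sset}\alpha_g\trace\big[(C_{\Sset\Sset}^{-1})_{gg}\big]+o(1),
\]
where $C_{\Sset\Sset}$ is the principal submatrix of $C$ on the blocks in $\Sset$. If the derivative is positive, then $\dfh_\gamma$ is strictly increasing near $1$, and there are $\gamma_1<\gamma_2$ with $df_{\gamma_1}<df_{\gamma_2}$ when $X\beta=y_L$ and $\sigma$ is small.
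\end{lemma}

\begin{proof}
Set $\beta^\circ_g=w_gt_gu_g$ and $q_g=w_gu_g$ on $\Aset$, and set both to zero elsewhere. Let $y_L=X(\beta^\circ+\Sigma^{-1}q)$. Then $X^\T(y_L-X\beta^\circ)=q$, so $\beta^\circ$ is the solution at $\gamma=1$. The inactive groups satisfy $\|X_g^\T(y-X\bh)\|<\gamma w_g$ at $(y_L,1)$, hence on a neighborhood of this point. So on a small neighborhood the active set is constant and $\dfh$ is smooth.

The matrices $U$, $Q$, $B$ and $C$ do not depend on $L$. By \eqref{eq:motion}, $z=RBw$ and $\diag(\alpha)w=U^\T\Omega Uw-B^\T z$. Since $R\preceq C^{-1}$, the $\alpha_g$ and $\xi_g$ are bounded in $L$. By block inversion, the $\Sset\times\Sset$ block of $R$ tends to $C_{\Sset\Sset}^{-1}$, and all other entries are $O(1/L)$. With $x_i=Re_i$, equation \eqref{eq:slope} reads
\[
\frac{\de\dfh_\gamma}{\de\gamma}\bigg|_{\gamma=1}=-\sum_i\big[(t_{g(i)}+\alpha_{g(i)})\,x_i^\T Cx_i+2t_{g(i)}\,x_i^\T B\Xi^\T x_i\big].
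\]
The terms with $g(i)\notin\Sset$ are $O(L\cdot L^{-2})$. The others equal $\alpha_{g(i)}(C_{\Sset\Sset}^{-1})_{ii}+o(1)$. This proves the expansion.

If the derivative is positive, choose $\gamma_1<\gamma_2$ close to $1$. For $j=1,2$, the function $\dfh_{\gamma_j}$ is bounded and is continuous at $y_L$. Hence $df_{\gamma_j}\to\dfh_{\gamma_j}(y_L)$ as $\sigma\to0$.
\end{proof}

\noindent The last lemma uses the terminology of the proof of Theorem~\ref{th:curves}.

\begin{lemma}\label{lem:aux}
Split the groups into two sets, indexed by $1$ and $2$, and partition $\Omega=\Sigma^{-1}$ accordingly. Let $b_L(\gamma)=(b_1(\gamma),Lv(\gamma))$, where $b_1$ and $v$ are continuous and no block of $v$ vanishes on $\Gamma$. Let $\bar v$ have blocks $v_h/\|v_h\|$. Suppose that the limit problem
\[
\Prob\big(\Omega_{11}^{-1},\ b_1-\gamma\,\Omega_{12}\bar v\big)
\]
is regular. Then $\Prob(\Sigma,b_L)$ is regular for large $L$, and its deficit converges uniformly to that of the limit problem as $L\to\infty$.
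\end{lemma}

\begin{proof}
The solution satisfies $\beta=b_L-\gamma\Omega q$, where each $q_g$ is a subgradient of the norm at $\beta_g$. Since $\|q_g\|\le1$, we have $\beta_2=Lv+O(1)$ uniformly on $\Gamma$. So the blocks of $\beta_2$ are eventually nonzero, $q_2\to\bar v$, and $\Pi_2\to0$. The first block of equations,
\[
\beta_1=(b_1-\gamma\Omega_{12}q_2)-\gamma\Omega_{11}q_1,
\]
says that $\beta_1$ solves $\Prob(\Omega_{11}^{-1},b_1-\gamma\Omega_{12}q_2)$. Hence $\beta_1$ converges uniformly to the solution of the limit problem, which gives regularity. Moreover, $\Pi$ converges uniformly to $\Pi^\infty=\bdiag(\Pi^\circ,0)$, where $\Pi^\circ$ belongs to the limit problem. By the Schur complement formula, the upper left block of $(\Sigma+\gamma\Pi^\infty)^{-1}$ is $(\Omega_{11}^{-1}+\gamma\Pi^\circ)^{-1}$. The deficit therefore converges uniformly to $\trace[(\Omega_{11}^{-1}+\gamma\Pi^\circ)^{-1}\gamma\Pi^\circ]$.
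\end{proof}

\end{document}
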